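# MINIMAX ERROR OF HIGH-DIMENSIONAL CLASSIFICATION UNDER UNKNOWN CORRELATION

Claude

*Autonomous unpublished manuscript*

Fan and Fan [*Ann. Statist.* **36** (2008) 2605–2637] bounded the misclassification rate of the independence rule when the correlation matrix has largest eigenvalue at most $b$, and that of its thresholded version when the features are independent. We study the best worst-case error of any classifier over a parameter space covering both settings. The two classes are Gaussian with a common unknown covariance matrix and comparable sample sizes, $\log p=o(n)$ and $b=o(p)$. Signal strength is counted over the features whose standardized effects reach a level $a\to0$. If $b$ is an integer or diverges, the minimax error is $1-\Phi(\Delta/(2\sqrt b))+o(1)$, where $\Delta$ is given by a convex problem for a single $t$-statistic. For fixed noninteger $b$, the same formula holds when $\sqrt n\,a\to0$, which includes the original parameter space. For rare and weak features, $b$ must be replaced by its integer part, so that any fixed $b<2$ costs nothing. If $\log p\,\log\log p=o(n)$, one data-driven independence rule attains all of these values.

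**1. Introduction.** When there are many more features than observations, small errors in the estimated class means add up and can overwhelm the signal. Bickel and Levina (2004) showed that ignoring correlations can then work much better than estimating them. Fan and Fan (2008) quantified the noise accumulation that remains. Their Theorem 1 bounds the error of the independence rule in terms of the signal strength and the largest eigenvalue of the correlation matrix. Their Theorem 5 bounds the error of the features annealed independence rule (FAIR) for identity covariance. Both concern particular classifiers. They do not tell us how much of the error is unavoidable, or what correlation costs once features are selected.

Later work answers parts of these questions. Bak, Jensen and Fenger-Grøn (2015) gave upper bounds for the thresholded rule with correlated features. Hall and Pham (2010) proved that centroid classifiers need the smallest possible signal, up to a constant factor, when the signal is fairly dense. For rare and weak features, Donoho and Jin (2009) and Ingster, Pouet and Tsybakov (2009) located the boundary between errors tending to $0$ and to $1/2$ under independence. See Fan, Jin and Yao (2013) for sparse precision matrices and Moryoussef and Kipnis (2026) for several classes. Cai and Zhang (2019) found minimax rates of excess risk for sparse discriminant directions. To our knowledge, the limiting value of the minimax error under a bound on the largest eigenvalue alone has not been determined.

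We determine this value for integer or diverging bounds, when $\log p=o(n)$ and under the other requirements of Condition 1 below. The lower bound covers all classifiers, including those that estimate the correlations, and the upper bound is attained by an independence rule with nonlinear weights. For a noninteger bound $b$ we find two different answers. Dense signals lose a factor $b$ in squared separation, while rare and weak signals lose only $\lfloor b\rfloor$.

Several ideas are borrowed. Reducing a sharp minimax problem to an extremal problem over priors follows Donoho and Johnstone (1994) and Ingster and Suslina (2003). Posterior means were used as classification weights by Greenshtein and Park (2009). Our variance inequality is a vector form of one in Guo and Zhang (2022). Han and Zhang (2026) showed that the dimension divided by the largest eigenvalue is, up to logarithms, the effective sample size for estimating a Gaussian mixture.

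Section 2 gives the upper and lower bounds, and Section 3 evaluates them. Section 4 treats noninteger $b$. Section 5 constructs the data-driven rule, and Section 6 concludes. The Appendix contains the proofs.

**2. Impact of dimensionality and correlation.** We observe independent samples of sizes $n_1,n_2$ from $N(\boldsymbol\mu_1,\boldsymbol\Sigma)$ and $N(\boldsymbol\mu_2,\boldsymbol\Sigma)$ in $\mathbb R^p$. Put $n=n_1+n_2$, $N=n_1n_2/n$ and $\boldsymbol\alpha=\boldsymbol\mu_1-\boldsymbol\mu_2$. Let $\sigma_j^2>0$ be the variances and $\mathbf R$ the correlation matrix, which may be singular. For $a\ge0$ and $C_p>0$, consider

$$\Gamma=\Big\{(\boldsymbol\mu_1,\boldsymbol\mu_2,\boldsymbol\Sigma):\ \sum_{j=1}^p\frac{\alpha_j^2}{\sigma_j^2}1\{|\alpha_j|\ge a\sigma_j\}\ge C_p,\ \ \lambda_{\max}(\mathbf R)\le b\Big\}.$$

For $a=0$ this is the parameter space of Theorem 1 of Fan and Fan (2008). For $a>0$ the signal is measured on the oracle set of their Theorem 5. Features below the level $a$ are unrestricted.

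Let $W_k(\hat\delta)$ be the probability, given the training data, that a classifier $\hat\delta$ misclassifies a new observation from class $k$. Define

$$\mathcal R(\hat\delta)=\sup_\Gamma\max_{k=1,2}EW_k(\hat\delta),\qquad \mathcal R^*=\inf_{\hat\delta}\mathcal R(\hat\delta),$$

where the infimum is over all classifiers, possibly randomized.

CONDITION 1. As $n\to\infty$:

(a) $n_1/n_2$ is bounded away from $0$ and $\infty$, and $\log p=o(n)$.

(b) $a\to0$ and $1\le b=o(p)$.

The answer is expressed through a single feature. Let

$$Z=\theta+\xi,\qquad T=Z/S,\qquad \xi\sim N(0,1),\qquad \nu S^2\sim\chi^2_\nu,\qquad \nu=n-2,$$

with $\theta,\xi,S$ independent. When $\theta$ has a symmetric law $G$ with finite variance, write $f_G(t)=E(\theta\mid T=t)$ and $J(G)=Ef_G(T)^2$. Set $\tau=\sqrt N a$, $v=NC_p/p$ and $\psi(\theta)=\theta^21\{|\theta|\ge\tau\}$. Define

$$J_*=\inf\Big\{J(G):\int\psi\,dG\ge v\Big\},\qquad \Delta^2=pJ_*/N.\tag{2.1}$$

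The functional $J$ is convex, and $\Delta^2\le C_p$. One may regard $\Delta^2$ as the part of the signal that can be recovered from the training data.

Let $\hat\sigma_j^2$ be the pooled sample variance, $T_j=\sqrt N(\hat\mu_{1j}-\hat\mu_{2j})/\hat\sigma_j$, and $\bar Y_j$ the mean of feature $j$ over all $n$ observations. Given a weight function $f$, assign $\mathbf x$ to class 1 when

$$\hat\delta_f(\mathbf x)=\sum_{j=1}^pf(T_j)\frac{x_j-\bar Y_j}{\hat\sigma_j}-\frac{n_2-n_1}{2n}\,\Delta\Big\{\sum_{j=1}^pf(T_j)^2\Big\}^{1/2}>0.$$

For $n_1=n_2$, the choice $f(t)=t$ gives the independence rule and hard thresholding gives FAIR.

THEOREM 1. *Suppose that Condition 1 holds and $\liminf\Delta^2/b>0$. There is an odd nondecreasing $f$, depending only on $n_1,n_2,p,a,C_p$, such that uniformly over $\Gamma$,*

$$\max_{k=1,2}W_k(\hat\delta_f)\le1-\Phi\Big(\frac{\Delta}{2\sqrt b}\{1+o_P(1)\}\Big).$$

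The next theorem shows how little room this leaves for other classifiers.

THEOREM 2. *Under Condition 1,*

$$1-\Phi\Big(\frac{\Delta}{2\sqrt{\lfloor b\rfloor}}\Big)-o(1)\le\mathcal R^*\le1-\Phi\Big(\frac{\Delta}{2\sqrt b}\Big)+o(1).\tag{2.2}$$

*In particular, if $b$ is an integer or $b\to\infty$, then*

$$\mathcal R^*=1-\Phi\Big(\frac{\Delta}{2\sqrt b}\Big)+o(1).\tag{2.3}$$

The lower bound comes from independent features, each recorded $\lfloor b\rfloor$ times. For integer $b$, this dependence structure is therefore asymptotically least favorable.

**3. Gain from feature weighting.** Problem (2.1) can be solved explicitly in several regimes.

PROPOSITION 1. *Assume Condition 1.*

(i) *If $\tau\to0$, then $\Delta^2\sim C_p^2/(C_p+p/N)$.*

(ii) *If $\tau\to\tau_0\in(0,\infty)$ and $v\to0$, then $\Delta^2\sim(NC_p^2/p)\sinh(\tau_0^2)/\tau_0^2$.*

(iii) *If $\tau^2/\log p\to\infty$ and $\liminf C_p>0$, then $\Delta^2\sim C_p$.*

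With part (i), Theorem 1 recovers the worst-case bound of Fan and Fan (2008) for balanced samples. It now holds for both classes with unbalanced samples, for diverging $b$, and without the assumption $n=o(p)$. Part (ii) gives the exact factor gained by nonlinear weighting when individual features cannot be detected. Part (iii) corresponds to their Theorem 5. It allows unknown variances and correlations, and no multiple of the squared threshold is subtracted from the signal.

**4. Price of correlation for noninteger bounds.** Each side of (2.2) can be the correct value.

THEOREM 3. *Suppose that Condition 1 holds and $b$ is fixed.*

(i) *If $\tau\to0$ or $\Delta^2/C_p\to1$, then (2.3) holds.*

(ii) *If $\tau\to\infty$ and $\Delta^2/C_p\to0$, then*

$$\mathcal R^*=1-\Phi\Big(\frac{\Delta}{2\sqrt{\lfloor b\rfloor}}\Big)+o(1).$$

Part (i) and Theorem 2 settle the original parameter space. For $a=0$, with $b$ fixed or diverging as in Condition 1,

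$$\mathcal R^*=1-\Phi\Big(\frac{C_p}{2\sqrt{b(C_p+p/N)}}\Big)+o(1).$$

Part (ii) is what we call the rare and weak regime, in which only a vanishing fraction of the signal is recoverable. It applies, for example, when $\Delta$ is bounded, $\tau\to\infty$ and $\tau^2\le c\log(p/N)$ with $c<1$. Indeed, (A.3) and (A.11) below then give $v\to0$ and $(J_*/v)^2\le J_*e^{\tau^2}\to0$.

In this regime, the weight falls on features whose training noise is unusually large. Such events reinforce each other only for very highly correlated features, and a feature can have at most $\lfloor b\rfloor-1$ such partners.

**5. A data-driven rule.** The weights in Theorem 1 depend on $a$ and $C_p$. They can instead be chosen on a small validation sample.

THEOREM 4. *Suppose that $\log p\,\log\log p=o(n)$. There is a classifier $\hat\delta$, constructed without knowledge of $a$, $C_p$ or $b$, such that under Condition 1,*

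$$\mathcal R(\hat\delta)\le1-\Phi\big(\Delta/(2\sqrt b)\big)+o(1).$$

*Moreover, $\mathcal R(\hat\delta)=\mathcal R^*+o(1)$ if $b$ is an integer, if $b\to\infty$, or under either set of assumptions in Theorem 3.*

**6. Conclusion.** Under Condition 1, for integer or diverging $b$, a weighted independence rule is asymptotically minimax whenever random guessing can be improved upon. The noise accumulation found by Fan and Fan (2008) is thus unavoidable over their parameter space. For fixed noninteger $b$, two transition regimes remain in which we have only (2.2). In the first, $\tau$ has a finite positive limit. In the second, $\tau\to\infty$ and $\Delta^2/C_p$ has a limit in $(0,1)$.

## APPENDIX

We write $c,C$ for positive constants, and pass to subsequences when convenient. Choose integers $M\to\infty$ and numbers $\varepsilon\to0$ with

$$M^2=o(n),\qquad \varepsilon^2M^2/\log(pM)\to\infty.\tag{A.1}$$

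Any $M$ with $\log p\ll M^2\ll n$ will do, with $\varepsilon\ge(M^{-2}\log p)^{1/4}$.

The event $\mathcal E=\{|S-1|\le\varepsilon,\ |\xi|\le\varepsilon M\}$ fails with probability at most $4e^{-c\varepsilon^2M^2}$. We write $\varrho$ for any term that is uniformly $O(p^{-k})$ for every $k$. For $|\theta|\le4M$, a fixed polynomial in $M$ and $|T|$ has expectation $\varrho$ on $\mathcal E^c$. On $\mathcal E$,

$$|T-\theta|\le\min\{\varepsilon(M+|T|),\ 2\varepsilon(M+|\theta|)\}.$$

For a weight function $f$, let $u(\theta)=\theta E_\theta f(T)$ and $w(\theta)=E_\theta f(T)^2$. Then

$$\int(2u-w)\,dG=J(G)-E\{f(T)-f_G(T)\}^2.\tag{A.2}$$

Thus $J$ is a supremum of linear functionals. Linear choices of $f$, and the bound $J(G)\le\int\theta^2dG$, give

$$\{1-o(1)\}v^2/(1+v)\le J_*\le v.\tag{A.3}$$

Averaging over signs gives $f_G(t)=E\{|\theta|\tanh(|\theta|St)\mid T=t\}$. Similarly, for odd nondecreasing $f$ and $k\ge0$,

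$$E_\theta\{\theta f(T)k(S)\}=E_\theta\{|\theta|\tanh(|\theta Z|)\,|f(T)|\,k(S)\}.\tag{A.4}$$

Restricting this expectation to $\{\xi\ge A,\ S\le1\}$ shows that

$$u(\theta)\ge c_A\,\theta\tanh(\theta)f(\theta+A),\qquad\theta\ge0,\ A\ge1.\tag{A.5}$$

The noncentral $t$ family has monotone likelihood ratio [Kruskal (1954)], so $f_G$ is nondecreasing.

For $1\le L\le M$, let $\mathcal F_L$ consist of the odd nondecreasing $f$ with $f(t)\le\max(t,L)$ for $t\ge0$ and $f(t)=t$ for $t>M$. Uniformly over this class,

$$u(\theta)\sim w(\theta)\sim\theta^2\qquad\text{for }|\theta|>2M.\tag{A.6}$$

For $s\le1/2$, call $f\in\mathcal F_L$ *$s$-efficient* if there are $\lambda,\kappa\ge0$ such that

$$\begin{gathered}\{2+o(1)\}u(\theta)-w(\theta)\ge\lambda\psi(\theta)-\kappa\quad\text{for all }\theta,\\ \lambda v-\kappa\ge\{1-s-o(1)\}J_*,\qquad\lambda v\le CJ_*,\end{gathered}\tag{A.7}$$

where the $o(1)$ terms do not depend on $\theta$.

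Feature $j$ follows the one-feature model with $\theta_j=\sqrt N\alpha_j/\sigma_j$. Its noise $\xi_j$ and its standardized residual coordinates form a standard normal vector $\mathbf z_j\in\mathbb R^{\nu+1}$, and $\operatorname{cov}(\mathbf z_i,\mathbf z_j)=R_{ij}\mathbf I$. The proof of Theorem 1 rests on two lemmas.

LEMMA A.1 [cf. Guo and Zhang (2022)]. *For square integrable $g_j$,*

$$\operatorname{var}\sum_jg_j(\mathbf z_j)\le\lambda_{\max}(\mathbf R)\sum_j\operatorname{var}g_j(\mathbf z_j).$$

PROOF. Expand in Hermite polynomials. Each polynomial of degree $k\ge1$ contributes a quadratic form with matrix $(R_{ij}^k)$. The matrix $\lambda_{\max}(\mathbf R)\mathbf I-(R_{ij}^k)$ is the entrywise product of the positive semidefinite matrices $\lambda_{\max}(\mathbf R)\mathbf I-\mathbf R$ and $(R_{ij}^{k-1})$. Hence it is positive semidefinite. □

LEMMA A.2. *Suppose that $J_*\ge1/p$. There is a constant $C_0\ge1$ such that $\mathcal F_L$ contains a $(C_0/L)$-efficient function whenever $2C_0\le L\le M$.*

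*If also $\tau\le2M$ and $v\le\varepsilon M^2$, then for fixed $\eta\in(0,1/3)$ there is a symmetric $G$ on $[-2M,2M]$ with $\int\psi\,dG\ge(1+\eta)v$ and $J(G)\le\{1+C\eta+o(1)\}J_*$. All $o(1)$ terms are uniform in $\tau,v,L$.*

PROOF. If $v>\varepsilon M^2$, then $v\to\infty$, and $f(t)=t$ works with $\lambda,\kappa\to1$. If $\tau>2M$, take $f(t)=t1\{|t|>M\}$. Then $2\theta f(T)-f(T)^2\ge0$ on $\mathcal E$, so by (A.6) we may take $\lambda\to1$ and $\kappa=\varrho$. In both cases (A.2) and (A.3) give $J_*\sim v$. Assume from now on that $\tau\le2M$ and $v\le\varepsilon M^2$.

(a) Let $H(x)$ be the infimum of $J(G)$ over symmetric $G$ on $[-2M,2M]$ with $\int\psi\,dG\ge x$. It is convex and nondecreasing, with $H(0)=0$, $H(v)\ge J_*$ and $H(4M^2)\le4M^2$. We claim that

$$H(4v/3)\le CH(v).\tag{A.8}$$

If $\tau^2<2v$, the symmetric law on $\pm\sqrt{2v}$ has

$$J\le E\{\theta\tanh(\theta Z)\}^2\le\min\{2v,\ 4v^2(1+2v)\},$$

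and (A.3) gives the claim.

If $\tau^2\ge2v$, take any $G$ feasible for $H(v)$. Mixing it with a point mass at zero does not increase $J$, so assume $\int\psi\,dG=v$. Then $G(|\theta|\ge\tau)\le1/2$. Double the mass on this set and renormalize to obtain $G'$. We have $\int\psi\,dG'\ge4v/3$ and $G'\le2G$, and the formula for $f_G$ gives $|f_{G'}|\le2|f_G|$. Hence $J(G')\le8J(G)$, proving (A.8).

Let $\lambda_0$ be a subgradient of $H$ at $v$, and put $\kappa_0=\lambda_0v-H(v)\ge0$. Then $0\le\lambda_0\le1+O(\varepsilon)$, and $\lambda_0v\le CH(v)$ by (A.8). Every symmetric $G$ on $[-2M,2M]$ satisfies $J(G)\ge\lambda_0\int\psi\,dG-\kappa_0$.

(b) For such a $G$, define $f\in\mathcal F_L$ by $f(t)=\min\{f_G(t),\max(t,L)\}$ on $[0,M]$. We bound the last term of (A.2). The quantity $x=E\{(T-f_G)^2;|T|>M\}$ satisfies

$$x\le E\{(T-\theta)^2;|T|>M\}\le4\varepsilon^2E\{T^2;|T|>M\}+\varrho\le8\varepsilon^2\{J(G)+x\}+\varrho.$$

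Hence $x\le9\varepsilon^2J(G)+\varrho$. Next, $E_\theta|T-\theta|\le C$ for $|\theta|\le2M$. Monotonicity of $f_G$ and (A.5) therefore give

$$\begin{aligned}E\{(f_G-f)^2;0<T\le M\}&=E[(f_G-f)\{\theta-\max(T,L)\};0<T\le M]\\&\le E\{f_G(T)(\theta-T);\ 0<T<\theta,\ \theta>L\}\\&\le C\int_{\theta>L}f_G(\theta)\,dG\le CJ(G)/L.\end{aligned}$$

Thus $\int(2u-w)dG\ge(1-s_n)J(G)-p^{-2}$, with $s_n=C_0/L+o(1)$.

(c) Put $\lambda=(1-s_n)\lambda_0$ and $\kappa=(1-s_n)\kappa_0+p^{-2}$. For every $G$ as above, some $f\in\mathcal F_L$ has $\int(2u-w-\lambda\psi)dG\ge-\kappa$. This integral is linear in $G$. It is concave and continuous in $f$ on $\mathcal F_L$, which is convex and compact in $L^2[-M,M]$. Under these conditions the minimax theorem [Fan (1953)] allows the maximum over $f$ and the infimum over $G$ to be interchanged.

Hence a single $f$ satisfies $2u-w\ge\lambda\psi-\kappa$ on $[-2M,2M]$. By (A.6) the inequality extends to all $\theta$, if the $o(1)$ term in $s_n$ is taken large enough. Also $\lambda v-\kappa\ge(1-s_n-1/p)H(v)$.

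Taking $L=M$ and integrating against any $G$ feasible in (2.1) shows that $H(v)\sim J_*$. This proves (A.7). Finally, convexity and (A.8) give $H((1+\eta)v)\le(1+C\eta)H(v)$. □

PROOF OF THEOREM 1. Take $f$ from Lemma A.2 with $L=M$. Put

$$h_j=S_j^{-1}f(T_j)1\{|S_j-1|\le\varepsilon\},\qquad U=\sum_ju(\theta_j),\qquad B=\sum_jw(\theta_j).$$

With probability tending to one, $\mathcal E$ holds for every feature. On that event, $h_j\sim\theta_j$ uniformly over $|\theta_j|>2M$. For $|\theta_j|\le2M$, using (A.4) for the first relation,

$$\begin{gathered}E\theta_jh_j=\{1+O(\varepsilon)\}u(\theta_j)+\varrho,\qquad Eh_j^2\le\{1+O(\varepsilon)\}w(\theta_j),\\E(\theta_j^2h_j^2+h_j^4)\le CM^2w(\theta_j)+\varrho.\end{gathered}$$

By Lemma A.1, the sums of $\theta_jh_j$ and $h_j^2$ over these features have standard deviations $O(M\sqrt{bB}+1)$. This is $o(B+pJ_*)$, because $pJ_*=N\Delta^2\ge cNb\gg M^2b$. Together with (A.6), we obtain

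$$\boldsymbol\theta'\mathbf h=U+o_P(U+B+pJ_*),\qquad|\mathbf h|^2\le B+o_P(B+pJ_*).\tag{A.9}$$

On $\Gamma$ we have $\sum_j\psi(\theta_j)\ge pv$. Summing (A.7) gives $\{2+o(1)\}U\ge B+\{1-o(1)\}pJ_*$. Therefore

$$\boldsymbol\theta'\mathbf h\ge\{1-o_P(1)\}\frac{|\mathbf h|^2+pJ_*}{2}\ge\{1-o_P(1)\}\sqrt N\Delta|\mathbf h|.$$

Given the training data, $\hat\delta_f(\mathbf X)$ is normal with variance $\mathbf h'\mathbf R\mathbf h\le b|\mathbf h|^2$. The pooled mean is independent of $\mathbf h$, so its noise shifts the score by $O_P(n^{-1/2})$ standard deviations. Apart from this shift, the mean under class 1 is

$$\frac{n_2}{n}\frac{\boldsymbol\theta'\mathbf h}{\sqrt N}-\frac{n_2-n_1}{2n}\{1+O(\varepsilon)\}\Delta|\mathbf h|\ge\Big\{\frac12-o_P(1)\Big\}\Delta|\mathbf h|.$$

Under class 2 the first coefficient is $-n_1/n$, and the mean is at most $-\{1/2-o_P(1)\}\Delta|\mathbf h|$. All bounds are uniform over $\Gamma$. □

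The lower bounds use the following lemma.

LEMMA A.3. *Let $G$ be symmetric on $[-2M,2M]$, let $S$ have any law on $[1-\varepsilon,1+\varepsilon]$, and compute $J=J(G)$ with this $S$. Let $P_\gamma$ be the law of*

$$(T,V)=(\theta+\xi,\ \gamma\theta+\zeta)/S,$$

*where $\zeta$ is an independent standard normal variable. Suppose that $|\gamma_1|,|\gamma_2|,|\gamma_1-\gamma_2|\le N^{-1/2}$, $m\to\infty$ and $\limsup mJ/N\le d^2<\infty$. Then every test between $P_{\gamma_1}^m$ and $P_{\gamma_2}^m$ has average error at least $1-\Phi(d/2)-o(1)$.*

PROOF. Let $k(t)=E(\theta^2\mid T=t)$. The formula for $f_G$ gives $k(t)\le CM|f_G(t)|$ for $|t|\ge1/(2M)$. On $|t|\le1/M$, the density of $T$ given $(\theta,S)$ varies by a bounded factor. So do $k$ and the marginal density of $T$. It follows that $Ek(T)^2\le CM^2J$.

The score for $\gamma$ is $\ell_\gamma=E\{\theta(SV-\gamma\theta)\mid T,V\}$. Given $(|\theta|,S,T,V)$, the mean of $\theta$ is $|\theta|\tanh\{|\theta|S(T+\gamma V)\}$. In absolute value this is at most

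$$|\theta|\tanh(|\theta ST|)+\theta^2S|\gamma V|.$$

For $|\gamma|\le N^{-1/2}$, the density of $V$ given $(\theta,S,T)$ is within a factor $e^{\pm\varepsilon'(1+V^2)}$ of the standard normal density, where $\varepsilon'=C(\varepsilon+M/\sqrt N)\to0$. Bayes' formula now gives

$$|\ell_\gamma|\le e^{2\varepsilon'(1+V^2)}\big\{(1+\varepsilon)|Vf_G(T)|+|\gamma|(1+4V^2)k(T)\big\}.$$

Use the same density bound, with $|f_G|\le2M$ and $k\le4M^2$, to obtain $E\ell_\gamma^2\le\{1+o(1)\}J$ and $E\ell_\gamma^4\le CM^2J$.

Let $p_\gamma$ be the density of $P_\gamma$. Since $\|\partial_\gamma p_\gamma^{1/q}\|_q=q^{-1}(E|\ell_\gamma|^q)^{1/q}$, integration over $\gamma$ yields

$$m\int(p_{\gamma_1}^{1/2}-p_{\gamma_2}^{1/2})^2\le\frac{d^2}4+o(1),\qquad m\int(p_{\gamma_1}^{1/4}-p_{\gamma_2}^{1/4})^4\le\frac{CmM^2J}{N^2}\to0.\tag{A.10}$$

We finish with Le Cam's expansion. Suppose that the first quantity tends to $d_0^2/4$, and put $D=(p_{\gamma_2}/p_{\gamma_1})^{1/2}-1$. Under $P_{\gamma_1}$, we have $mED^2\to d_0^2/4$ and $mED\to-d_0^2/8$. The second part of (A.10) gives $mE(D^2;|D|>\eta)\to0$ for each $\eta>0$.

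The log-likelihood ratio is therefore $2\sum D_i-\sum D_i^2+o_P(1)$, and it converges in law to $N(-d_0^2/2,d_0^2)$. The least average error is half the expectation of the minimum of one and the likelihood ratio. It tends to $1-\Phi(d_0/2)$, and $d_0\le d$. □

PROOF OF THEOREM 2. The upper bound follows from Theorem 1, or by tossing a coin if $\Delta^2/b\to0$.

For the lower bound, put $k=\lfloor b\rfloor$. There is nothing to prove if $\Delta^2/k\to\infty$. If $\Delta^2/k\to0$, increase $C_p$, which shrinks $\Gamma$, until $\Delta^2/k$ equals an arbitrarily small constant. This is possible because $J_*$ is convex in $v$ and satisfies (A.3). So assume $\Delta^2/k\to d^2\in(0,\infty)$.

Then $J_*=o(n)$, so $v=o(n)$ by (A.3). Also $\tau^2=o(n)$. We can thus choose $M,\varepsilon$ in (A.1) with $\tau\le2M$ and $v\le\varepsilon M^2$. Take $G$ from Lemma A.2.

Generate $m=\lfloor p/k\rfloor$ independent features, with arbitrary locations and scales and with $\theta_1,\ldots,\theta_m$ drawn independently from $G$. Record each $k$ times, and fill the remaining coordinates with independent noise. The sum $\sum_{i\le m}\psi(\theta_i)$ has mean at least $(1+\eta)mv$, and variance at most $4M^2$ times its mean. Since $mv\ge mJ_*\gg M^2$ and $km/p\to1$, the parameter lies in $\Gamma$ with probability tending to one.

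Any classifier $\hat\delta$ thus gives a test for the class of the new observation in this mixture experiment. Both of its error probabilities are at most $\mathcal R(\hat\delta)+o(1)$, for all locations and scales. By the Hunt–Stein theorem, in a dominated testing problem invariant under an amenable group, some invariant test has maximal error probabilities no larger than those of a given test [Lehmann and Romano (2005), Sections 6.5 and 8.5]. We apply it to the coordinatewise increasing affine maps.

For one feature, a maximal invariant consists of $T$, the variable $V=(X-\bar Y)/(\hat\sigma\sqrt{1+1/n})$, and the direction of the residual vector. The direction is uniform and independent of $(T,V)$. The pair $(T,V)$ has the form in Lemma A.3, with

$$\gamma_1=\frac{n_2/n}{\sqrt{N(1+1/n)}},\qquad\gamma_2=-\frac{n_1/n}{\sqrt{N(1+1/n)}}.$$

Conditioning each $S$ on $|S-1|\le\varepsilon$ changes the product laws by $o(1)$ in total variation. It changes $J(G)$ by $\varrho$, as is seen by maximizing (A.2) over $|f|\le2M$. Lemma A.3 gives $\mathcal R^*\ge1-\Phi(d\sqrt{1+C\eta}/2)-o(1)$. Let $\eta\downarrow0$. □

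PROOF OF PROPOSITION 1. Let $J^Z(G)=E\{E(\theta\mid Z)\}^2$, so that $J\le J^Z$. Suppose $G$ has mass $\pi/2$ at each of $\pm\sigma$ and the rest at zero, with $\pi\sigma^2=v$. The density of $Z$ relative to $N(0,1)$ is $\Lambda(z)=1-\pi+\pi e^{-\sigma^2/2}\cosh(\sigma z)$. Hence

$$J^Z(G)=E_0\frac{\Lambda'(Z)^2}{\Lambda(Z)}\le\frac{v^2\sinh(\sigma^2)}{\sigma^2(1-\pi+\pi e^{-\sigma^2/2})}.\tag{A.11}$$

(i) The lower bound is (A.3). For the upper bound, use (A.11) with $\sigma^2=\max(\tau,2v)$ if $v\to0$. If $v\ge c$, use $G=N(0,v+\tau^2)$, for which $J^Z=(v+\tau^2)^2/(1+v+\tau^2)$.

(ii) The upper bound is (A.11) with $\sigma=\tau$. For the lower bound, take the odd $f$ equal to $\min\{\sinh(\tau_0t),Kt\}$ for $t\ge0$. As $n\to\infty$ and then $K\to\infty$, $E_\theta f(T)$ tends to $e^{\tau_0^2/2}\sinh(\tau_0\theta)$ uniformly on compact sets. Using (A.5) for large $\theta$, we find that for fixed $\eta>0$ and large $K,n$,

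$$u(\theta)\ge(1-\eta)\tau_0^{-1}e^{\tau_0^2/2}\sinh(\tau_0^2)\,\psi(\theta).$$

Also $\limsup w(0)\le e^{\tau_0^2}\sinh(\tau_0^2)$. The identity

$$w(\theta)=E_0\{f(T)^2e^{-\theta^2/2}\cosh(\theta Z)\}\tag{A.12}$$

for $|\theta|\le1$, and $|f(t)|\le K|t|$ otherwise, give $w(\theta)\le w(0)+C_K\theta^2$. By (A.5), $u(\theta)\ge c\theta^2$. Optimizing (A.2) over multiples of $f$ gives $J(G)\ge x^2/\{w(0)+C'_Kx\}$, where $x=\int u\,dG$. This bound increases with $x$. Since $v\to0$, the result follows on letting $\eta\downarrow0$.

(iii) Take $M=\lfloor\tau/3\rfloor$. The first paragraph of the proof of Lemma A.2 needs only $v\ge1/p$, and gives $J_*\sim v$. □

Theorem 3 requires two more lemmas. The first produces the integer part.

LEMMA A.4. *For $b\ge1$ and $\eta>0$ there is an integer $A=A(b,\eta)\ge1$ such that, whenever $\lambda_{\max}(\mathbf R)\le b$ and the $h_j=h_j(\mathbf z_j)$ are square integrable,*

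$$E\Big(\mathbf h'\mathbf R\mathbf h-\lfloor b\rfloor|\mathbf h|^2-(b-\lfloor b\rfloor)\sum_jh_j^21\{|\xi_j|\le A\}\Big)_+\le\eta E|\mathbf h|^2.$$

PROOF. Since $\mathbf R^2\preceq b\mathbf R$, we have $\sum_jR_{ij}^2\le b$. Put $\rho^2=b/(\lfloor b\rfloor+1)<1$. Write $\mathbf R=\mathbf P+\mathbf Q$, where $\mathbf P$ keeps the entries with $|R_{ij}|>\rho$. Each row of $\mathbf P$ has at most $\lfloor b\rfloor$ nonzero entries. The matrices $(|P_{ij}|)$, $\mathbf Q$ and $(Q_{ij}^2)$ therefore have norms at most $\lfloor b\rfloor$, $2b$ and $b$.

Write $\|\mathbf g\|^2=E|\mathbf g|^2$. Let $o_t(1)$ denote terms depending only on $b$ and $t$ that vanish as $t\to\infty$.

(a) Suppose $g_i(\mathbf z_i)$ vanishes on $\{|\xi_i|\le t\}$. We show that for any square integrable $k_j(\mathbf z_j)$,

$$E|\mathbf g'\mathbf Q\mathbf k|\le o_t(1)\|\mathbf g\|\,\|\mathbf k\|.\tag{A.13}$$

We use Gaussian hypercontractivity [Nelson (1973)] in two forms. For standard normal vectors $\mathbf z,\mathbf z'$ that are jointly normal with cross-covariance $r\mathbf I$, $|r|\le\rho$,

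$$E|g(\mathbf z)k(\mathbf z')|\le\|g\|_{1+\rho}\|k\|_{1+\rho},\qquad\|E\{k(\mathbf z')\mid\mathbf z\}-Ek\|_{1+\rho^{-2}}\le\frac{|r|}{\rho}\|k\|_2.$$

Hölder's inequality gives $\|g_i\|_q\le o_t(1)\|g_i\|_2$ for $q=1+\rho$ and $q=1+\rho^2$.

Put $k_{ij}=k_j1\{|Q_{ij}\xi_j|\le1\}$ and $Y_i=\sum_jQ_{ij}k_{ij}$. The first form gives

$$E|Q_{ij}g_i(k_j-k_{ij})|\le Q_{ij}^2E|g_ik_j\xi_j|\le o_t(1)Q_{ij}^2\|g_i\|_2\|k_j\|_2.$$

These terms sum to $o_t(1)\|\mathbf g\|\|\mathbf k\|$. Since $|Q_{ij}E(k_j-k_{ij})|\le Q_{ij}^2\|k_j\|_2$, the second form gives

$$\|E(Y_i\mid\mathbf z_i)\|_{1+\rho^{-2}}\le|(\mathbf QE\mathbf k)_i|+C\sum_jQ_{ij}^2\|k_j\|_2.$$

The vector on the right has length at most $C\|\mathbf k\|$. By Hölder's inequality, $\sum_iE|g_iE(Y_i\mid\mathbf z_i)|\le o_t(1)\|\mathbf g\|\|\mathbf k\|$.

Given $\mathbf z_i$, the features with $Q_{ij}\ne0$ have a correlation matrix of norm at most $b/(1-\rho^2)$. Applying Lemma A.1 conditionally,

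$$E\{\operatorname{var}(Y_i\mid\mathbf z_i);|\xi_i|>t\}\le C\sum_jQ_{ij}^2E(k_{ij}^2;|\xi_i|>t)\le C\Phi(1-t)\sum_jQ_{ij}^2Ek_j^2.$$

The last step holds because, given $\mathbf z_j$ with $k_{ij}\ne0$, $\xi_i$ is normal with mean in $[-1,1]$ and variance at most one. The Cauchy–Schwarz inequality bounds $\sum_iE|g_i\{Y_i-E(Y_i\mid\mathbf z_i)\}|$ as required, proving (A.13).

(b) For any integer $l\ge1$, some $t\in\{2^l,\ldots,2^{2l}\}$, a power of two, satisfies

$$\sum_jE(h_j^2;\ t/2<|\xi_j|\le t)\le\|\mathbf h\|^2/l.$$

Put $g_j=h_j1\{|\xi_j|>t\}$ and $\mathbf y=\mathbf h-\mathbf g$. Then

$$\mathbf h'\mathbf R\mathbf h=\mathbf y'\mathbf R\mathbf y+\mathbf g'\mathbf P\mathbf g+2\mathbf g'\mathbf P\mathbf y+\mathbf g'\mathbf Q(\mathbf h+\mathbf y).$$

The first two terms are at most $b|\mathbf y|^2+\lfloor b\rfloor|\mathbf g|^2$, and the last is controlled by (A.13). For the third,

$$E(y_j^2;|\xi_i|>t)\le E(h_j^2;\ t/2<|\xi_j|\le t)+2\Phi(-t/2)Eh_j^2.$$

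Hence $E|\mathbf g'\mathbf P\mathbf y|\le b\{1/l+2\Phi(-t/2)\}^{1/2}\|\mathbf h\|^2$. Take $l$ large and $A=2^{2l}$. □

LEMMA A.5. (i) *For every $\theta$ and $t$,*

$$E_\theta\{(S-1)^2(1+1/S)\mid T=t\}\le2/\nu+t^2(t-\theta)^2/\nu^2.$$

(ii) *Change $\nu$ by $o(n/M^2)$ and multiply $\theta$ by $1+o(M^{-2})$. Uniformly in $\theta$ and $f\in\mathcal F_L$, this changes $u$ and $w$ by factors $1+o(1)$ and additive terms $\varrho$.*

PROOF. (i) The conditional density of $S$ has logarithmic derivative

$$D(s)=-\nu(s-1)(1+1/s)-t^2(s-1)-t(t-\theta).$$

Integration by parts gives $E\{(S-1)D(S)\mid T=t\}=-1$. So the expectation $x$ in (i) satisfies $\nu x\le1+|t(t-\theta)|\sqrt x$, which implies the bound.

(ii) For $|\theta|>3M$, use (A.6). Otherwise let $k$ be the density of $T$ at a point $|t|\le4M$. By (i),

$$\begin{aligned}\partial_\theta\log k&=E(tS-\theta\mid T=t)=O(M),\\\partial_\nu\log k&=O(1/\nu)+\tfrac12E(1+2\log S-S^2\mid T=t)=O(M^2/n).\end{aligned}$$

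Here we used $|1+2\log s-s^2|\le2(s-1)^2(1+1/s)$. Thus $k$ changes by a factor $1+o(1)$, which proves the claim for $w$. For $u$, (A.4) gives

$$u(\theta)=\{1+O(\varepsilon)\}E_\theta\{|\theta|\tanh(|\theta T|)|f(T)|;\ |T|\le4M\}+\varrho,$$

and the same comparison applies. □

Suppose $r=o(n/M^2)$ observations are removed from each class. This lowers $\nu$ by $2r$ and multiplies $\theta_j$, $\tau$ and $\sqrt v$ by a common factor $1+O(r/n)$. By Lemma A.5(ii), an $s$-efficient function satisfies (A.7) for the reduced sample too, with the same number $J_*$.

PROOF OF THEOREM 3. By Theorem 2, we may assume that $b$ is not an integer and that $\Delta$ has a finite positive limit.

(i) Only the lower bound is needed. Suppose first that $\Delta^2/C_p\to1$. Put $k=\lceil b\rceil$. Give $k$ features unit variance, common correlation $(b-1)/(k-1)$ and mean difference $\sqrt{C_p/k}\ge a$. Let the other features be independent noise. This parameter is in $\Gamma$ and has Bayes error $1-\Phi(\sqrt{C_p/b}/2)$.

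Now let $\tau\to0$. If $v\to\infty$, the preceding case applies, so assume that $v$ converges. Take the law used for Proposition 1(i), with $v$ replaced by $(1+2\eta)v$. If it is normal, condition it on a sufficiently long fixed symmetric interval. This decreases $|E(\theta\mid Z=z)|$, which was linear in $|z|$, and decreases $EZ^2$, so it decreases $J^Z$. We obtain laws $G$ with uniformly bounded support and

$$\int\theta^2dG\ge(1+\eta)v,\qquad\tau^2G(\theta\ne0)=o(v),\qquad J^Z(G)\le\{(1+2\eta)^2+o(1)\}J_*.$$

Choose integers $k\ge l$ with $b-\eta\le k/l\le b$. By the Schur–Horn theorem, any $k$ nonnegative numbers summing to $k$ are the eigenvalues of a correlation matrix. Hence there is a $k\times l$ matrix $\mathbf F$ with unit rows and $\mathbf F'\mathbf F=(k/l)\mathbf I$.

Generate $m=l\lfloor p/k\rfloor$ independent features of unit variance, with noncentralities drawn from $G$. Apply $\mathbf F$ to successive groups of $l$, and fill the remaining coordinates with noise. Then $\lambda_{\max}(\mathbf R)=k/l\le b$, and each transformed coordinate has $E\psi(\theta_j)\ge\{1+\eta-o(1)\}v$. Since $pv\to\infty$, Chebyshev's inequality puts the parameter in $\Gamma$ with probability tending to one.

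Argue as for Theorem 2, using translations only. Lemma A.3 with $S\equiv1$ gives

$$\mathcal R^*\ge1-\Phi\big((1+2\eta)\Delta\sqrt{l/k}/2\big)-o(1).$$

Let $\eta\downarrow0$.

(ii) Only the upper bound is needed. Put $\beta=b/\lfloor b\rfloor<2$. Fix a small $\eta>0$, an integer $L\ge C_0/\eta$, and an $\eta$-efficient $f\in\mathcal F_L$. Since $J_*/v\to0$, (A.3) and (A.7) give $J_*\to0$, $\lambda\to0$ and $w(0)\le\kappa\le CJ_*$. By monotonicity, $f\to0$ uniformly on compact sets.

Take $A$ from Lemma A.4, put $K=2A+1$, and choose $\ell>0$ with $\eta J_*/2\le\ell^2\le\eta J_*$. Define

$$\tilde f(t)=\begin{cases}\operatorname{sign}(t)\min\{|f(t)|,\ell\},&|t|\le K,\\f(t),&|t|>K.\end{cases}\tag{A.14}$$

Then $\tilde f\in\mathcal F_L$. Write $\tilde u,\tilde w$ for its moments. By symmetry, it suffices to consider $\theta\ge0$.

(a) We first show that $(2+\eta)\tilde u-\tilde w\ge\lambda\psi-\kappa$. This is clear if $f(K)\le\ell$, so suppose otherwise. For $\theta\ge K$,

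$$u-\tilde u\le\theta f(K)P_\theta(|T|\le K),\qquad\tilde u\ge c\theta f(K),$$

the latter by (A.5). So $u\le(1+\eta/3)\tilde u$ beyond some constant $A_1$. As $\tilde w\le w$, the claim holds there.

For $\theta\le A_1$ we have $\psi(\theta)=0$, and $\tilde u\ge c\theta^2\ell$ by (A.5). By (A.12) and Hölder's inequality,

$$\tilde w(\theta)-\tilde w(0)\le\theta^2E_0\{\tilde f(T)^2Z^2e^{A_1|Z|}\}\le C\theta^2J_*^{3/4}=o(\theta^2\ell).$$

Hence $2\tilde u-\tilde w\ge-\tilde w(0)\ge-\kappa$.

(b) Put $q(\theta)=\min\{\tilde w(\theta),\tilde f(|\theta|+2A)^2\}$. We show that

$$(2+2\eta)\tilde u-\tilde w-(\beta-1)q\ge\lambda\psi-\kappa-\eta J_*.\tag{A.15}$$

For $\theta\le1$, this follows from (a) and $q\le\ell^2$. For $\theta>1$, (A.5) gives $\tilde u\ge c_0\theta\tilde f(\theta+2A)$. If $\tilde f(\theta+2A)\le\eta c_0\theta$, then $q\le\eta\tilde u$, and (a) again suffices.

For the remaining $\theta$ we have $\tilde u\ge\eta c_0^2\theta^2$. These values tend to infinity uniformly, because $f\to0$ on compact sets. Hence $E_\theta(T-\theta)^2=o(\theta^2)$. Since $|\tilde f(t)|\le L+|t|$,

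$$\tilde w\le\theta E_\theta|\tilde f(T)|+o(\theta^2)=\tilde u+o(\theta^2).$$

Therefore $2\tilde u-\beta\tilde w\ge(2-\beta)\eta c_0^2\theta^2-o(\theta^2)\ge\lambda\theta^2$, proving (A.15).

(c) Let $|\theta|\le2M$, $|t|\le3M$ and $|t-\theta|>2A$. If $T=t$ and $|\xi|\le A$, then $|t(S-1)|\ge|t-\theta|/2$. By Lemma A.5(i), this has conditional probability $O(M^2/n)$. Consequently

$$E_\theta\{\tilde f(T)^2;|\xi|\le A\}\le q(\theta)+o(1)\tilde w(\theta)+\varrho.$$

For $|\theta|>2M$ we have $q(\theta)\sim\theta^2$. Define $\mathbf h,U,B$ using $\tilde f$. Then (A.9) holds, and its proof also gives

$$\sum_jh_j^21\{|\xi_j|\le A\}\le\sum_jq(\theta_j)+o_P(B+pJ_*).$$

Put $B'=B+(\beta-1)\sum_jq(\theta_j)$. By Lemma A.4 and Markov's inequality, with probability at least $1-\sqrt\eta-o(1)$,

$$\mathbf h'\mathbf R\mathbf h/\lfloor b\rfloor\le(1+2\sqrt\eta)B'+o(B'+pJ_*).$$

Summing (A.15) gives $(2+2\eta)U\ge B'+\{1-2\eta-o(1)\}pJ_*$. Combine these bounds with (A.9) and $x+y\ge2\sqrt{xy}$. With probability at least $1-\sqrt\eta-o(1)$,

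$$\Psi:=\frac{\boldsymbol\theta'\mathbf h}{\sqrt{N\mathbf h'\mathbf R\mathbf h}}\ge(1-C\sqrt\eta)\frac{\Delta}{\sqrt{\lfloor b\rfloor}},\tag{A.16}$$

where $C$ is absolute.

It remains to choose the cutoff. Hold out $r$ observations from each class, where $r\to\infty$ and $r=o(n/M^2)$. Compute the score $\sum_j\tilde f(T_j)x_j/\hat\sigma_j$ from the rest. By the remark after Lemma A.5, (A.16) still holds. Cut at the midpoint of the two held-out mean scores, which is within $O_P(r^{-1/2})$ standard deviations of the true midpoint. Both errors are then $1-\Phi(\Psi/2)+o_P(1)$. Let $\eta\downarrow0$. □

PROOF OF THEOREM 4. Choose $M$ in (A.1) with $M^2\log M=o(n)$, and then $r$ with $\log M\ll r\ll n/M^2$. Put $\gamma=1+M^{-3}$, and let $\mathcal T$ be the set of integer powers of $\gamma$ in $[p^{-2},M^2]$. It has $O(M^5)$ elements. Form a dictionary containing:

1. the functions $t$ and $t1\{|t|>M\}$;
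2. the function from Lemma A.2 for each integer $L\in[2C_0,M]$ and each $(\tau',v')\in\mathcal T^2$ whose value $J'$ in (2.1) is at least $1/p$;
3. all modifications (A.14) of these, with integer $K\le M$ and $\ell\in\mathcal T$.

The logarithm of its size is $O(\log M)$.

Hold out $r$ observations from each class, and compute each score $\sum_jf(T_j)x_j/\hat\sigma_j$ from the rest. Choose $f$ and a cutoff to minimize the larger of the two held-out error frequencies. Toss a coin instead if this minimum exceeds $1/2$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, an empirical distribution function based on $r$ observations has uniform error above $x$ with probability at most $Ce^{-2rx^2}$. A union bound shows that all held-out frequencies are within $O_P(\sqrt{\log M/r})=o_P(1)$ of the conditional errors. The coin handles the case $\Delta^2/b\to0$. Otherwise $J_*\ge1/p$. By the proofs of Theorems 1 and 3(ii) and the remark after Lemma A.5, it then suffices to find, for each $L$, a $(C_0/L)$-efficient function in items 1 and 2.

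If $\tau>2M$ or $v>\varepsilon M^2$, item 1 contains one. Otherwise, let $\tau',v'$ be the least grid points at or above $\tau,v$. Then $J'\ge J_*$, $v'\le\gamma v$, and

$$(\gamma\theta)^21\{|\gamma\theta|\ge\tau'\}\ge\psi(\theta)-p^{-3}.$$

Apply (A.7) for $(\tau',v')$ at $\gamma\theta$ and use Lemma A.5(ii). Since $\lambda v'\le CJ'\le Cv'$, we obtain

$$\{2+o(1)\}u-w\ge\lambda\psi-\kappa-O(p^{-3}),\qquad\lambda v-\kappa\ge\{1-C_0/L-o(1)\}J'.$$

Integrating the first inequality and applying (A.2) to a multiple of $f$ gives $J'\le CJ_*$. Hence $\lambda v\le CJ_*$, and $f$ is $(C_0/L)$-efficient for $(\tau,v)$. This proves the upper bounds. Theorems 2 and 3 supply the matching lower bounds. □
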